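\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathfrak R}
\allowdisplaybreaks

\title{The Price of Heterogeneous Means in Panels of Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the eigenvalue truncation of Yap (2026) can be improved in panels of rare events. Scores take the values $-1,0,1$ and have unrestricted means. An interval must cover their expected total asymptotically whenever a central limit theorem and laws of large numbers for cluster sums of squares hold. At iid symmetric rare events, truncation doubles the variance, and no conservative quadratic form of the demeaned data does better. We find the infimum of the inflation factor over all valid intervals. It is $3/2$ when events are rare within units but frequent within periods, even allowing serial correlation that a Bartlett kernel captures. When events are rare in both dimensions, it is $2-1/\sqrt2$ under two-way dependence, and $5/4$ under an Aldous--Hoover-type representation. The upper bounds use non-quadratic estimators that are conservative in finite samples. The constant $2-1/\sqrt2$ comes from a sharp eigenvalue inequality for the region in which the Lov\'asz local lemma holds.
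\end{abstract}

\section{Introduction}

Consider a panel of scores $Y_{gt}$ for $G$ units and $T$ periods, with total $S$. The scores may be dependent within units and within periods, and their means are unrestricted. We want a confidence interval for $E[S]$. The usual two-way variance estimator is a quadratic form $Y'WY$ with $W$ indefinite, so heterogeneous means can bias it downward. \citet{yap} repairs it by eigenvalue truncation (ET), which replaces $W$ by its positive part, and proves that ET is optimal among quadratic forms under conditions on the covariance model. At iid mean-zero scores the repair doubles the variance. We ask how much of this cost is forced by heterogeneous means, and how much is due to using a quadratic form.

We answer the question for rare events, such as defaults or exits. When treatment is assigned by a fair coin, the Horvitz--Thompson score for such an outcome is proportional to an event indicator times a sign. We therefore study scores in $\{-1,0,1\}$. Intervals must be valid for arbitrary means, under the limit conditions of Definition~\ref{def:reg}. Their length is evaluated at iid scores that equal $\pm1$ with probability $p/2$ each, where $GTp\to\infty$. The table gives the variance used by an interval divided by the true variance.

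\begin{center}\small
\begin{tabular}{llcc}
\toprule
Regime & Dependence allowed & ET & Best possible\\
\midrule
$Tp\to0$; $Gp,T\to\infty$ & two-way, with or without serial correlation & 2 & $3/2$\\
$Tp\to0$; $Gp\to0$ & two-way & 2 & $2-1/\sqrt2$\\
$Tp\to0$; $Gp\to0$ & two-way, generated by latent shocks & 2 & $5/4$\\
\bottomrule
\end{tabular}
\end{center}

There are three results behind the table.

First, simple non-quadratic corrections improve on every conservative quadratic form of the demeaned data (Propositions~\ref{prop:quad} and~\ref{prop:closed}). Adding $\frac12\sum_g(\sum_t|Y_{gt}|)^2$ to the plug-in is conservative for Yap's target under every law with finite variances, and gives the factor $3/2$. Under two-way dependence, adding one third of the plug-in computed from $|Y|$ is conservative, and gives $4/3$ when events are rare in both dimensions.

Second, for bounded scores we lower $4/3$ to the last two constants in the table, up to any $\varepsilon>0$ (Theorem~\ref{thm:sharp}). If events seldom share a cluster, their probabilities must nearly satisfy the condition of \citet{shearer} locally. That condition limits how negative the mean-induced bias can be (Theorem~\ref{thm:log2}).

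Third, no valid interval of any form does better (Theorem~\ref{thm:price}). We construct arrays with heterogeneous means whose totals have the larger variance, and whose mixtures are contiguous to the iid law. A consequence is that dispensing with the latent representation, as \citet{yap} does, strictly lengthens the best interval when events are rare in both dimensions.

\textbf{Related literature.} The plug-in estimators are due to \citet{cgm} and \citet{chs}. \citet{xuyap} show that the former can be anticonservative under heterogeneous means, while the sum of one-way variances of \citet{ddg} is not. \citet{gaoding} use truncation on networks. \citet{hms} and \citet{kr} study optimal and admissible conservative estimators, like \citet{yap} within the quadratic class. Our lower bounds cover all intervals.

Non-quadratic variance bounds go back to \citet{robins} and \citet{agl} for completely randomized experiments, and \citet{tian} optimize a bound for two-sided randomization. These use a known design. \citet{hounyo} bound the length of uniformly exact two-way intervals, where the obstacle is degeneracy. \citet{graham} shows that in sparse arrays the idiosyncratic variance matters to first order, which is also why the correction matters here.

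The combinatorial tools come from \citet{shearer}, \citet{ss} and \citet{godsil}. The two laws in Example~\ref{ex:board} are known: the four-cycle separates the abstract local lemma from its version for events generated by independent variables \citep{ks,he}. What we add is that these laws are least favorable for inference. The proof of Theorem~\ref{thm:log2} adapts the integral recursion of \citet{mp} to negative activities, and averages it along a stationary walk in the manner of \citet{ahl}.

\section{Framework}

\subsection{Panel and variance target}

Let $G,T\ge2$ and $n=GT$, and stack the scores in $Y\in\mathbb R^T\otimes\mathbb R^G$. All laws have finite second moments. Write $\mu=E[Y]$, $\Sigma=\Var(Y)$, $\tau=E[S]$ and $\sigma^2=\Var(S)$. An \emph{event} is a nonzero score, and $|Y|$ is the vector of absolute values. Rows are units and columns are periods.

For a bandwidth $M\ge0$, the Bartlett matrix $C_M$ has entries $\max\{1-|t-s|/(M+1),0\}$. It is positive semidefinite (PSD), with row sums at most $M+1$. With $J$ a matrix of ones, put
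\[
A_1=J_T\otimes I_G,\quad A_2=C_M\otimes J_G,\quad A_3=C_M\otimes I_G,\quad W=A_1+A_2-A_3 .
\]
Each $A_j$ is PSD with entries in $[0,1]$. The target of \citet{yap} is $\theta=\tr(W\Sigma)$, and $E[Y'WY]=\theta+\mu'W\mu$. An estimator $\widehat V$ is \emph{conservative} on a class of laws if $E[\widehat V]\ge\theta$ throughout the class. ET is $Y'W^+Y$, where $W^+$ sets the negative eigenvalues of $W$ to zero.

\begin{definition}
A law is \emph{two-way dependent} if two sets of scores are independent whenever no cell of one shares a row or column with a cell of the other. It is \emph{representable} if $Y_{gt}=f_{gt}(\xi_g,\zeta_t,u_{gt})$ for mutually independent shocks $\xi_g,\zeta_t,u_{gt}$.
\end{definition}

The functions $f_{gt}$ vary across cells, so means remain unrestricted. Representable laws are two-way dependent, and two-way dependent laws have $\theta=\sigma^2$ for every $M$.

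\subsection{Validity and price}

\begin{definition}\label{def:reg}
A sequence of laws on $\{-1,0,1\}^n$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] $(S-\tau)/\sigma$ converges in distribution to a standard normal, and $\theta/\sigma^2\to1$;
\item[(R2)] $F-E[F]=o_p(E[F]+\sigma^2)$ for each $F\in\{Y'A_jY,\ |Y|'A_j|Y|:j=1,2,3\}$.
\end{enumerate}
Let $\Reg$ be the set of regular sequences. Let $\Reg^{\rm 2w}$ and $\Reg^{\rm rep}$ be its two-way dependent and representable members.
\end{definition}

These conditions are the central limit theorem and laws of large numbers on which cluster-robust inference ordinarily relies. The model $\Reg$ allows serial correlation across units, provided the kernel captures it.

The \emph{benchmark} $Q_n$ has iid scores, equal to $\pm1$ with probability $p/2$ each and zero otherwise, where $p=p_n$. Under $Q_n$, both $\sigma^2$ and the expected number of events equal $N=np$. Fix $\alpha\in(0,1)$ and let $z=z_{1-\alpha/2}$.

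\begin{definition}
Intervals $\mathcal I_n(Y)$ are \emph{valid} on a set $\mathfrak M$ of sequences if $\liminf P_n(\tau\in\mathcal I_n)\ge1-\alpha$ for all $(P_n)\in\mathfrak M$. The \emph{price} $\kappa(\mathfrak M)$ is the infimum of the numbers $\kappa$ for which some valid intervals satisfy
\[
Q_n\bigl(\operatorname{length}(\mathcal I_n)\le2z\sqrt{\kappa N}\bigr)\to1 .
\]
\end{definition}

A price of one would mean that robustness is free at the benchmark.

\section{Conservative Estimation beyond Quadratic Forms}

\subsection{The quadratic barrier}

\begin{proposition}[Quadratic forms double the variance]\label{prop:quad}
\leavevmode
\begin{enumerate}
\item[(i)] If $G\to\infty$ and $(M+1)/T\to0$, then $E_{Q_n}[Y'W^+Y]/N\to2$.
\item[(ii)] If $Y'AY$ is conservative on the representable laws on $\{-1,0,1\}^n$, then $E_{Q_n}[Y'AY]\ge(2-\mathbf 1'A\mathbf 1/n^2)N$.
\end{enumerate}
\end{proposition}

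Every quadratic form of the demeaned data has $\mathbf 1'A\mathbf 1=0$. The subtracted term accounts for estimators such as $S^2$, which is conservative but useless for inference.

\subsection{Closed-form corrections}

\begin{proposition}[Non-quadratic corrections]\label{prop:closed}
\leavevmode
\begin{enumerate}
\item[(i)] For every $M$, the estimator $Y'WY+\frac12|Y|'A_1|Y|$ is conservative on all laws.
\item[(ii)] In this part let $W$ be the identity plus the adjacency matrix of any graph, with $W\succeq-\ell I$ and $\ell\ge0$. If nonadjacent scores are pairwise independent, then
\[
E\Bigl[Y'WY+\frac{\ell}{\ell+2}\,|Y|'W|Y|\Bigr]\ge\sigma^2 .
\]
\item[(iii)] For $M=0$, the estimator $Y'(A_1+A_2)Y-\frac7{16}\sum_g|\sum_tY_{gt}|$ is conservative on all laws with integer scores.
\end{enumerate}
\end{proposition}

At the benchmark, (i) has expectation $N\{\frac32+\frac12(T-1)p\}$. Two-way clustering has $\ell=1$, so (ii) has expectation $N\{\frac43+\frac13(G+T-2)p\}$. The expectation of (iii) is at most $N\{2-\frac7{16}(1-p)^{T-1}\}$. A first-order gain over ET therefore persists whenever $Tp$, the expected number of events per unit, stays bounded.

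\begin{remark}[Other graphs]
The gain from (ii) can be arbitrarily large. On a $d$-regular graph with $dp\le1$, its benchmark expectation is at most $3N$. If the graph has girth at least five, then $\tr W^2=n(d+1)$ and $\tr W^4\le3n(d+1)^2$. By H\"older's inequality, the expectation of ET is at least $\frac p2(\tr W^2)^{3/2}(\tr W^4)^{-1/2}\ge N\sqrt{(d+1)/12}$.
\end{remark}

\subsection{Sharp corrections}

A \emph{collision} is an ordered pair of distinct events in the same row or column. Let $\Xi(Y)$ be the number of collisions, and let $c=1-1/\sqrt2\approx0.293$.

\begin{theorem}[Sharp corrections]\label{thm:sharp}
Let $M=0$. For every $\varepsilon>0$ there is a constant $\Lambda_\varepsilon$, independent of $G$ and $T$, such that
\[
Y'WY+(c_*+\varepsilon)\|Y\|^2+\Lambda_\varepsilon\,\Xi(Y)
\]
is conservative
\begin{enumerate}
\item[(i)] on the two-way dependent laws with $|Y_{gt}|\le1$, if $c_*=c$;
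\item[(ii)] on the representable laws with $|Y_{gt}|\le1$, if $c_*=1/4$.
\end{enumerate}
\end{theorem}

The main step in (i) is an inequality for arbitrary graphs. For a finite graph $H$ with vertex weights $q_v\ge0$ and a vertex set $U$, define
\[
Z_U(q)=\sum_{I\subseteq U\text{ independent in }H}(-1)^{|I|}\prod_{v\in I}q_v .
\]
Call $q$ \emph{feasible} if $Z_U(q)>0$ for every $U$. This is Shearer's exact condition for the Lov\'asz local lemma.

\begin{theorem}[An eigenvalue inequality]\label{thm:log2}
Let $H$ have adjacency matrix $A_H$, let $q$ be positive and feasible, and put $x_v=-\log(1-q_v)$. Then, for every real vector $y$,
\[
y'A_Hy\ \ge\ -(\log2)\sum_vy_v^2/x_v .
\]
\end{theorem}

The constant cannot be improved. On the complete bipartite graph $K_{d,d}$, constant weights are feasible whenever $dx<\log2$, and $A_H$ has eigenvalue $-d$.

\section{Optimal Inference for Rare Events}

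\subsection{The price of heterogeneous means}

\begin{theorem}[Exact prices]\label{thm:price}
Suppose $N\to\infty$.
\begin{enumerate}
\item[(a)] If $Tp\to0$, $Gp\to\infty$ and $(M+1)/T\to0$, then
\[
\kappa(\Reg)=\kappa(\Reg^{\rm 2w})=\kappa(\Reg^{\rm rep})=\tfrac32 .
\]
\item[(b)] If $Tp\to0$, $Gp\to0$ and $M=0$, then
\[
\kappa(\Reg^{\rm 2w})=2-\tfrac1{\sqrt2},\qquad \kappa(\Reg^{\rm rep})=\tfrac54 .
\]
\end{enumerate}
\end{theorem}

The upper bounds use ordinary $t$-intervals that do not depend on $p$. The lower bounds apply even to intervals that do. They use only laws made of a constant array and independent blocks of bounded size. The prices are therefore the same under any primitive conditions that imply regularity and admit those laws.

\subsection{Least favorable examples}

\begin{example}[A switching unit]
A fair coin gives a unit either a $+1$ in one period or a $-1$ in another. The unit has one event and adds $1$ to $\Var(S)$. It adds only $1/2$ to the sum of the variances of the period totals. In a panel of such units, period shocks can supply the missing half, so that period totals look as they do under the benchmark. When periods have many events, these shocks need to move only a negligible fraction of them. The variance per event becomes $3/2$.
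\end{example}

\begin{example}[A checkerboard]\label{ex:board}
Take a $2\times2$ block whose diagonal scores lie in $\{0,1\}$ and whose antidiagonal scores lie in $\{0,-1\}$. Suppose each cell has an event with probability $q$, opposite cells are independent, and collisions never occur. The block is two-way dependent. It has $4q$ events on average, and its total has variance $4q(1+q)$.

To obtain $q=1/4$, let each row and each column pick one of its two cells by a fair coin, and place an event in every cell picked twice. This law is representable.

To obtain $q=c$, pick one of the two diagonals by a fair coin. On it draw two independent Bernoulli$(c)$ indicators, conditioned not to be both zero. Since $(1-c)^2=1/2$, each diagonal is unconditionally a pair of independent Bernoulli$(c)$ indicators.
\end{example}

\begin{remark}[Use in practice]
Our constant $\Lambda_\varepsilon$ is very large, so Theorem~\ref{thm:sharp} serves to locate the limit. In regime (b), the standard error from Proposition~\ref{prop:closed}(ii) exceeds the two-way optimum by less than 2\%, against 24\% for ET. For dense scores the corrections based on $|Y|$ can be much larger than ET. The intervals in the proof of Theorem~\ref{thm:price} remain valid if their variance estimate is capped at $Y'(A_1+A_2)Y$, because this is also at least $(1-o_p(1))\sigma^2$ along regular sequences.
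\end{remark}

\section{Conclusion}

At symmetric rare events, ET is asymptotically as good as any conservative quadratic form of the demeaned data, but at least half of its correction is unnecessary. The necessary fraction is $1/2$, $1-1/\sqrt2$ or $1/4$, depending on the regime and the dependence model. We have not determined the price when $Tp$ or $Gp$ has a positive finite limit, or when serial correlation is allowed in regime (b).

\appendix
\section{Supplementary Results}

We use two known facts about feasibility.

\medskip\noindent\textbf{(F1)} \citep[Section 2]{ss}. Let $q$ be feasible for a graph with vertex set $V$. Lowering weights and deleting edges preserve feasibility. For $U\subseteq V$, the ratio $Z_U/Z_V$ is nondecreasing in every coordinate on $\{q':0\le q'\le q\}$.

\medskip\noindent\textbf{(F2)} \citep{godsil}. Let $\Gamma$ be a simple graph with edge weights $q_e$. Its \emph{path tree} at a vertex $v$ has a node for each self-avoiding path from $v$. A path is joined to its extension by an edge $e$, with adjacency entry $\sqrt{q_e}$. Then $q$ is feasible for the line graph of $\Gamma$ if and only if every path tree has spectral radius below one.

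\medskip
To see this weighted form of (F2), write $Z(\Gamma)$ for the polynomial of the line graph. The ratios $f_\Gamma(v)=Z(\Gamma)/Z(\Gamma-v)$ satisfy $f_\Gamma(v)=1-\sum_{u\sim v}q_{uv}/f_{\Gamma-v}(u)$. They are therefore the pivots when the identity minus the adjacency matrix of the path tree is eliminated from the leaves. Induction over subgraphs gives the equivalence.

\begin{lemma}[Few collisions imply feasibility]\label{lem:stable}
Let $X_e$, $e\in U$, be indicators indexed by the vertices of a graph, each independent of the collection of its non-neighbors. Put $p_e=E[X_e]$ and $p(U)=\sum_{e\in U}p_e$. Let $\delta(U)$ be the sum of $E[X_eX_f]$ over unordered adjacent pairs in $U$. For $0<\vartheta<1$,
\[
Z_U\bigl((\vartheta p_e)_e\bigr)\ge(1-\vartheta)^{p(U)}-\exp\{p(U)\}\,\delta(U).
\]
\end{lemma}

\begin{lemma}[Two inequalities]\label{lem:d}
Let $d(a)=-\log(2a)$ for $\frac14\le a\le1$, and $d(a)=\frac1{4a}-1+\log2$ for $0<a<\frac14$. Then $-\log 2\le d(a)\le1/(4a)$, and
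\begin{enumerate}
\item[(i)] $1+d(a)+d(b)\le1/(4ab)$ for $a,b\in(0,1]$;
\item[(ii)] $(\sum_jy_j)^2+\sum_jd(a_j)y_j^2\ge0$ for all real $y_j$ and positive $a_j$ with $\sum_ja_j\le1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Regularity]\label{lem:reg}
Consider two-way dependent laws on $\{-1,0,1\}^n$ whose nonconstant scores split into independent blocks of bounded size. Suppose $\sigma^2\to\infty$ and $\|A_j^{1/2}\Var(X)A_j^{1/2}\|_{\rm op}=o(\sigma^2)$ for $X\in\{Y,|Y|\}$ and $j=1,2,3$. Then the sequence is regular.
\end{lemma}

\begin{lemma}[Hiding independent blocks]\label{lem:hide}
Fix $r\ge1$ and $w\in\mathbb Z^r$. Let $\Delta,\Delta_1,\Delta_2,\dots$ be iid bounded vectors in $\mathbb Z^r$ with $\omega^2=\Var(w'\Delta)>0$, and let $m=m_n\to\infty$.

Suppose that, up to total variation $o(1)$, $Q_n$ is generated by drawing a variable $D$, then $K\in\mathbb Z^r$, and then $Y$ from a kernel given $(D,K)$, with $S=s(D)+w'K$. Suppose there is $k(D)\in\mathbb Z^r$ such that the following hold for each fixed $B$ and all large $n$, uniformly over $D$ in a set of probability tending to one.
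\begin{enumerate}
\item[(i)] $P(K=j\mid D)\ge c_Bm^{-r/2}$ for integer $j$ with $\|j-k(D)\|_\infty\le B\sqrt m$, where $c_B>0$.
\item[(ii)] For integer $h$ with $\|h+mE\Delta-k(D)\|_\infty\le B\sqrt m$, applying the kernel to $K=h+\sum_{i\le m}\Delta_i$ gives a mixture of laws that all have $\tau=s(D)+w'(h+mE\Delta)$. Every sequence of these component laws belongs to $\mathfrak M$.
\end{enumerate}
Then $\kappa(\mathfrak M)\ge\liminf m\omega^2/N$.
\end{lemma}

\section{Proofs}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $X_e=1\{Y_e\ne0\}$ and $p_e=E[X_e]$. View rows and columns as vertices, and cells with $p_e>0$ as edges. Write $(\partial y)_v=\sum_{e\ni v}y_e$. We must show that
\[
-\mu'W\mu=\|\mu\|^2-\|\partial\mu\|^2\le(c_*+\varepsilon)E\|Y\|^2+\Lambda_\varepsilon E[\Xi].
\]
Note that $|\mu_e|\le p_e$ and $\mu_e^2/p_e\le E[Y_e^2]$.

\medskip\noindent\emph{Part (i).} \textbf{Step 1: Feasible weights.}
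The function $u\mapsto1/(1-\exp(-1/u))$ is convex: its derivative is $\{x/(2\sinh(x/2))\}^2$ with $x=1/u$, which increases in $u$. Its tangent at $x=\frac12\log2$ gives, for $q=1-\exp(-x)$,
\[
\frac cq\ge1-2\gamma+\frac{\gamma\log2}{x},\qquad \gamma=\frac{(1+\sqrt2)\log2}{4}=0.4183\ldots
\]
If $H$ is the line graph of a simple graph, then $y'A_Hy=\|\partial y\|^2-2\|y\|^2$. Theorem~\ref{thm:log2} thus shows that positive feasible edge weights satisfy
\begin{equation}\label{eq:key}
\|y\|^2\le c\sum_ey_e^2/q_e+\gamma\|\partial y\|^2\qquad\text{for all }y.
\end{equation}

\textbf{Step 2: Reduction to bounded degree.}
Choose $\vartheta\in[0.95,1)$ with $c/\vartheta^2\le c+\varepsilon$, and an integer $k\ge2$ with $1-1/k\ge\sqrt\vartheta$. Put $\eta=1/(100k)$ and $b=(1+2/\eta)^k$. Choose $\delta\in(0,1)$ with $\exp(2b)\,b\delta<(1-\vartheta)^{2b}$.

Call an edge \emph{heavy} if $p_e\ge\eta$, and \emph{light} otherwise. Let
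\[
\chi_v=\sum_{e\ni v}\sum_{f\sim e}E[X_eX_f],
\]
where $f\sim e$ ranges over the other edges meeting $e$. Then $\sum_v\chi_v=2E[\Xi]$. Since $j\le1+j(j-1)$ for every integer $j$, also $\sum_{e\ni v}p_e\le1+\chi_v$. Call $v$ \emph{good} if $\chi_v\le\delta$. A good vertex has $\sum_{e\ni v}p_e\le2$, and hence at most $2/\eta$ heavy edges.

Let $F$ be the set of heavy edges with both ends good, and $F'$ the other heavy edges. A vertex that is not good has at most $2\chi_v/(\eta\delta)$ heavy edges, so $|F'|\le4E[\Xi]/(\eta\delta)$. For good $v$, define
\[
s_v=\sum_{e\in F,\,e\ni v}\mu_e,\qquad l_v=\sum_{\text{light }e\ni v}\mu_e,\qquad\lambda_v=\sum_{\text{light }e\ni v}p_e .
\]
In $\|\partial\mu\|^2$ keep only the good vertices, and then set $\mu$ to zero on $F'$. Each edge of $F'$ changes $\|\mu\|^2$ by at most $1$, and the square at its good end, if any, by at most $4$. Hence
\[
-\mu'W\mu\le\sum_{\rm light}\mu_e^2+\sum_F\mu_e^2-\sum_{\rm good}(s_v+l_v)^2+5|F'| .
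\]
Since $c-\eta\ge2/7$, a light edge has $\mu_e^2\le(c-\frac27)\mu_e^2/p_e$. By Cauchy--Schwarz, $2\sum_{\rm light}\mu_e^2/p_e\ge\sum_{\rm good}l_v^2/\lambda_v$, reading $0/0$ as zero. Also $(s+l)^2+l^2/(7\lambda)\ge s^2/(1+7\lambda)$. Therefore
\begin{equation}\label{eq:reduce}
-\mu'W\mu\le c\sum_{\rm light}\frac{\mu_e^2}{p_e}+\sum_F\mu_e^2-\sum_{\rm good}\frac{s_v^2}{1+7\lambda_v}+5|F'| .
\end{equation}

\textbf{Step 3: A feasible auxiliary graph.}
Let $\Gamma$ consist of the good vertices and the edges of $F$, with weights $\vartheta^2p_e$. At each good $v$ with $\lambda_v>0.01$, attach a new leaf by an edge of weight $q_v=\vartheta^2(\lambda_v-0.01)$. We show that these weights are feasible.

Fix a good vertex $v_0$. At most $b$ vertices lie within $F$-distance $k$ of it. Let $U$ be the set of all original edges meeting those vertices. Then $p(U)\le2b$ and $\delta(U)\le b\delta$. Lemma~\ref{lem:stable}, applied to every subset of $U$, shows that the weights $\vartheta p_e$ are feasible on $U$. By (F2), the path tree of $U$ at $v_0$ has spectral radius below one.

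That tree contains every self-avoiding $F$-path from $v_0$ of length less than $k$. If such a path ends at $v$, it can be extended by every light edge at $v$, except for at most $k$ that return to the path. These extensions have total weight at least $\vartheta(\lambda_v-0.01)$. Keep only these paths and extensions. Merging sibling leaves and adding their weights does not change the spectral radius. It follows that the path tree of $\Gamma$ at $v_0$, cut at depth $k-1$, has spectral radius below $\sqrt\vartheta$.

Now take any path tree of $\Gamma$. We may assume its root is good, since a new leaf has the same path tree as its neighbor. For $j=1,\dots,k$, delete the edges that enter depths congruent to $j$ modulo $k$. Every nontrivial component of the resulting forest embeds in one of the cut trees above. The $k$ adjacency matrices of these forests average to $1-1/k$ times that of the whole tree. Its spectral radius is therefore below $\sqrt\vartheta/(1-1/k)\le1$, and (F2) gives feasibility.

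\textbf{Step 4: Conclusion.}
Apply \eqref{eq:key} on $\Gamma$, with $y=\mu$ on $F$ and a free value $y_v$ on the new edge at $v$:
\[
\sum_F\mu_e^2\le\frac c{\vartheta^2}\sum_F\frac{\mu_e^2}{p_e}+\sum_{\rm good}\Bigl[\gamma(s_v+y_v)^2+\Bigl(\frac c{q_v}-1+\gamma\Bigr)y_v^2\Bigr].
\]
Each bracket can be made at most $s_v^2/(1+7\lambda_v)$. If $v$ has no new edge, the bracket is $\gamma s_v^2$ and $\lambda_v\le0.01$. If $c/q_v-1+\gamma\le0$, take $y_v=-s_v$. Otherwise its minimum is $s_v^2$ divided by
\[
\frac1\gamma+\frac{q_v}{c-(1-\gamma)q_v}\ \ge\ 2.39+3.4q_v+6.7q_v^2\ \ge\ 1.07+7.8q_v\ \ge\ 1+7\lambda_v .
\]
The middle inequality holds because $4.4^2<4(1.32)(6.7)$. Substituting in \eqref{eq:reduce},
\[
-\mu'W\mu\le(c+\varepsilon)E\|Y\|^2+\frac{20}{\eta\delta}E[\Xi].
\]

\medskip\noindent\emph{Part (ii).}
Write $\xi_v$ for the shock of the row or column $v$, and put $h_{ve}=E[X_e\mid\xi_v]$. Let $\mathcal A_{ve}$ be the set on which $e$ maximizes $h_{ve}$ among the edges at $v$, with ties broken in a fixed order. Define
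\[
a_{ve}=P(\mathcal A_{ve}),\quad y_{ve}=E[Y_e1_{\mathcal A_{ve}}],\quad r_{ve}=E[X_e(1-1_{\mathcal A_{ve}})],\quad r_v=\sum_{e\ni v}r_{ve}.
\]
Then $|\mu_e-y_{ve}|\le r_{ve}$ and $r_v=E[\sum_eh_{ve}-\max_eh_{ve}]$. Nonnegative numbers satisfy $(\sum_eh_e-\max_eh_e)^2\le\sum_{e\ne f}h_eh_f$. The scores at $v$ are independent given $\xi_v$, so $\sum_vr_v^2\le E[\Xi]$.

Fix $\eta\in(0,1)$. We have $(\partial\mu)_v^2\ge(1-\eta)(\sum_ey_{ve})^2-r_v^2/\eta$. Lemma~\ref{lem:d}(ii) then gives
\[
-\mu'W\mu\le\sum_{e=uv}L_e+\frac{E[\Xi]}\eta,\qquad L_e=\mu_e^2+(1-\eta)\{d(a_{ue})y_{ue}^2+d(a_{ve})y_{ve}^2\},
\]
where terms with $a_{ve}=0$ are omitted.

Fix $e=uv$, and put $a=a_{ue}$, $b=a_{ve}$, $r=r_{ue}+r_{ve}$ and $\bar y=E[Y_e1_{\mathcal A_{ue}\cap\mathcal A_{ve}}]$. The two sets are independent, so $\bar y^2\le ab\,E[Y_e^2]$. Each of $\mu_e,y_{ue},y_{ve}$ is within $r$ of $\bar y$.

Suppose $ab\le\eta^2$. The normalized indicators of the two sets have inner product $\sqrt{ab}$, so $y_{ue}^2/a+y_{ve}^2/b\le(1+\eta)E[Y_e^2]$. Using $d(a)\le1/(4a)$ and $\mu_e^2\le2\bar y^2+2r^2$,
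\[
L_e\le(\tfrac14+2\eta^2)E[Y_e^2]+2r^2 .
\]
Suppose instead $ab>\eta^2$. Each of $\mu_e^2$, $(1-\eta)y_{ue}^2$ and $(1-\eta)y_{ve}^2$ is within $2\eta\bar y^2+2r^2/\eta$ of $\bar y^2$. Also $1+|d(a)|+|d(b)|\le3/(ab)$. By Lemma~\ref{lem:d}(i),
\[
L_e\le\frac{\bar y^2}{4ab}+\frac3{ab}\Bigl(2\eta\bar y^2+\frac{2r^2}\eta\Bigr)\le(\tfrac14+6\eta)E[Y_e^2]+\frac{6r^2}{\eta^3}.
\]
The sum of $r^2$ over edges is at most $2\sum_vr_v^2$. Hence $-\mu'W\mu\le(\frac14+6\eta)E\|Y\|^2+13\eta^{-3}E[\Xi]$. Take $6\eta\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log2}]
Delete every edge $uv$ with $y_uy_v\ge0$. This does not raise $y'A_Hy$, and it preserves feasibility by (F1). We may thus assume that $H$ is bipartite, connected and has an edge. It suffices to show that the spectral radius $\varrho$ of the matrix $(\sqrt{x_ux_v}\,(A_H)_{uv})$ is at most $\log2$.

Let $V$ be the vertex set and $\mathcal N(v)$ the open neighborhood of $v$. Regard $Z$ as a function of $x$, and put
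\[
R_v=\frac{Z_{V\setminus\mathcal N(v)}}{Z_V}=-\frac{\partial\log Z_V}{\partial x_v}.
\]
The equality holds because $Z_{V\setminus\mathcal N(v)}=(1-q_v)Z_{V\setminus(\mathcal N(v)\cup\{v\})}$. By (F1), $R_v$ is nondecreasing in $x$. For $a,b\in[0,1]$, let $R_v(a,b)$ be its value when $x$ is multiplied by $a$ on the left side of $H$ and by $b$ on the right side.

Let $v$ be a right vertex. Raise the multiplier on $\mathcal N(v)$ from $0$ to $a$, keeping the multipliers of the other vertices at $a$ and $b$. Along this path $-\log Z_V$ increases by $\log R_v(a,b)$. When the moving multiplier is $s$, every left vertex has multiplier at least $s$. Hence
\begin{equation}\label{eq:rec}
\log R_v(a,b)\ge\int_0^a\sum_{u\sim v}x_uR_u(s,b)\,ds .
\end{equation}
The symmetric inequality holds for left vertices.

By Perron--Frobenius there is $f>0$ with $\sum_{u\sim v}x_uf_u=\varrho f_v$ for all $v$. Draw an edge $(u,v)$, with $u$ on the left, with probability proportional to $x_ux_vf_uf_v$. Given $v$, the probability of $u$ is $x_uf_u/(\varrho f_v)$. So the integrand in \eqref{eq:rec} has expectation $\varrho E[R_u(s,b)f_v/f_u]$. Define
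\[
\phi=E\log R_v,\quad\psi=E\log R_u,\quad\lambda_1=\varrho\exp E\log(f_v/f_u),\quad\lambda_2=\varrho^2/\lambda_1 .
\]
Jensen's inequality gives
\begin{equation}\label{eq:system}
\phi(a,b)\ge\lambda_1\int_0^ae^{\psi(s,b)}ds,\qquad\psi(a,b)\ge\lambda_2\int_0^be^{\phi(a,s)}ds .
\end{equation}

Let $D(a,b)=e^{-\lambda_1a}+e^{-\lambda_2b}-1$. Where $D>0$, the functions $\phi_0=-\lambda_2b-\log D$ and $\psi_0=-\lambda_1a-\log D$ satisfy \eqref{eq:system} with equality. Take a square $[0,a_0]^2$ with $a_0\le1$ on which $D>0$. There $g=\max\{\phi_0-\phi,\psi_0-\psi,0\}$ satisfies, for some $C>0$,
\[
g(a,b)\le C\max\Bigl\{\int_0^ag(s,b)\,ds,\ \int_0^bg(a,s)\,ds\Bigr\}.
\]
The supremum of $e^{-2C(a+b)}g(a,b)$ is then at most half of itself, so $g=0$.

Feasibility makes $\phi$ bounded on $[0,1]^2$, whereas $\phi_0\to\infty$ as $D\downarrow0$. Hence $D(1,1)>0$. With $t=e^{-\lambda_1}$, this gives $\varrho^2=\lambda_1\lambda_2\le\log t\,\log(1-t)$. The last function is symmetric about $1/2$, and its second derivative is
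\[
\frac{-\log(1-t)}{t^2}+\frac{-\log t}{(1-t)^2}-\frac2{t(1-t)}\le0,
\]
by $-\log s\le(1-s)/s$. So $\varrho^2\le(\log2)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Enlarging the model cannot lower the price. In (a) it therefore suffices to prove the upper bound on $\Reg$ and the lower bound on $\Reg^{\rm rep}$. Fix $\varepsilon\in(0,1)$.

\medskip\noindent\emph{Upper bounds.}
In (a), let $F_0=|Y|'A_1|Y|$, and let $\widehat V$ be the estimator of Proposition~\ref{prop:closed}(i) plus $\varepsilon F_0$. In (b), let $F_0=|Y|'W|Y|$, and let $\widehat V$ be the estimator of Theorem~\ref{thm:sharp} plus $\varepsilon F_0$. In both cases $E[\widehat V]\ge\theta+\varepsilon E[F_0]$ on the relevant model.

Both estimators are fixed linear combinations of the statistics in (R2), because $\Xi=|Y|'W|Y|-\|Y\|^2$ in (b). Every statistic used is at most $F_0$, except for $Y'A_2Y$ in (a), which is at most $\widehat V+F_0$. Their expectations, and $\sigma^2$, are thus $O(E[\widehat V])$. By (R2), $\widehat V/E[\widehat V]\to1$ in probability. By (R1), the interval $S\pm z\max\{\widehat V,0\}^{1/2}$ is valid.

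The benchmark is regular by Lemma~\ref{lem:reg}, since the norms there are at most $p\max\{T,G(M+1)\}=o(N)$. Under it, $E[\widehat V]/N$ tends to $\frac32+\varepsilon$ in (a). In (b) it tends to $1+c_*+2\varepsilon$, because $E[\Xi]\le N(G+T)p=o(N)$. Let $\varepsilon\downarrow0$.

\medskip\noindent\emph{Lower bounds in (b).}
We apply Lemma~\ref{lem:hide}. Call an event \emph{isolated} if it is alone in its row and its column. Let $D$ record the positions and signs of all other events. With probability tending to one there are at most $N$ of them. Since $N=o(\min\{G,T\})$, they leave $G'\sim G$ rows and $T'\sim T$ columns free. Let $K$ count the positive and the negative isolated events, and take $w=(1,-1)$. Given $(D,K)$, the isolated events form a uniformly random signed matching of free rows to free columns. This is the kernel.

Given $D$, let $\pi_j$ be the probability of $j$ isolated events. Counting matchings gives
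\[
\frac{\pi_{j+1}}{\pi_j}=\frac{(G'-j)(T'-j)\,p}{(j+1)(1-p)} .
\]
The mode $j_0$ satisfies $j_0\sim N$. The ratio is at most $(j_0+1)/(j+1)$ for $j\ge j_0$, and at least $j_0/(j+1)$ for $j<j_0$. Comparison with Poisson probabilities gives $\sum_j\pi_j/\pi_{j_0}=O(\sqrt N)$. For $|j-j_0|=O(\sqrt N)$ the ratio is $1+O(N^{-1/2})$, so on that range $\pi_j$ is at least a constant times $N^{-1/2}$. Given $j$, the signs are fair coins. The binomial local limit theorem now gives condition (i) for any $m\asymp N$, with both coordinates of $k(D)$ equal to $\lfloor j_0/2\rfloor$.

Let $\Delta$ count the positive and negative events in a block from Example~\ref{ex:board}, with $q=c$ for $\Reg^{\rm 2w}$ and $q=1/4$ for $\Reg^{\rm rep}$. Then $E\Delta=(2q,2q)$ and $\omega^2=4q(1+q)$. Take $m=\lfloor(1-\varepsilon)N/(4q)\rfloor$. The vectors $h$ in condition (ii) have both coordinates asymptotic to $\varepsilon N/2$, and hence positive.

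Keep the events in $D$ fixed. On disjoint free rows and columns, place $m$ independent blocks, $h_1$ constant scores $+1$ and $h_2$ constant scores $-1$. Set all other scores to zero. This uses $O(N)$ rows and columns, so there is room. Averaging over uniform permutations of the free rows and columns gives the kernel applied to $h+\sum_i\Delta_i$.

For each placement the law has the required $\tau$, and $\sigma^2=m\omega^2$. It is two-way dependent, and representable if $q=1/4$. Each row and column has at most two nonconstant scores, so the norms in Lemma~\ref{lem:reg} are bounded and the laws are regular. Condition (ii) holds, and the price is at least $(1-\varepsilon)(1+q)$. Let $\varepsilon\downarrow0$.

\medskip\noindent\emph{Lower bound in (a).}
Fix a large $L$. Put $b=\lfloor2L-L^{2/3}\rfloor$, $\bar b=\lceil2L+L^{2/3}\rceil$ and $\nu=\lfloor Gp/(2L)\rfloor$. Then $T\nu\sim N/(2L)$, which is $o(G)$.

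\textbf{Step 1: The benchmark.}
Record in $D$ all rows with two or more events, together with their contents. The number $G'$ of remaining, free rows satisfies $G'/G\to1$ in probability. Each free row independently has one event with probability $q_n=Tp/(1-p+Tp)\to0$, with uniform period and sign. Give each such event an independent uniform label in $\{1,\dots,\nu\}$. A \emph{slot} is a combination of period, sign and label.

Replacing the binomial number of these events by a Poisson number with the same mean costs at most $q_n$ in total variation \citep{bh}. The $2T\nu$ slot counts are then iid Poisson, with mean tending to $L$. Add to $D$ the slots whose counts exceed $\bar b$, and those counts. With probability tending to one their total is $o(G)$, and then there are enough free rows whatever the other counts are.

For $1\le i\le\bar b$, let $K_{\pm,i}$ be the number of slots of sign $\pm$ with count $i$, and put $w_{\pm,i}=\pm i$. The kernel assigns these counts uniformly to the unrecorded slots of the appropriate sign. It then assigns the events of all slots uniformly to distinct free rows.

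Given $D$, the two histograms of counts are independent multinomials whose cell probabilities have positive limits. The multinomial local limit theorem gives condition (i) for any $m\asymp T\nu$, with $k(D)$ the rounded conditional mean. For each sign and each $0\le i\le\bar b$, the conditional mean number of slots with count $i$ is asymptotic to $T\nu\pi_i$, where now $\pi_i=e^{-L}L^i/i!$.

\textbf{Step 2: A block.}
Let $\beta$ be the probability that a Poisson$(2L)$ variable lies in $[b,\bar b]$, and let $\Pi$ have its conditional law on that range. Let $U^+$ and $U^-$ each have the mixed law Binomial$(\Pi-b,\frac12)$, and let $V$ be Binomial$(b,\frac12)$, all three independent. A block fills one positive and one negative slot, with counts
\[
X^+=V+U^+,\qquad X^-=b-V+U^- .
\]
Each count has the law Binomial$(\Pi,\frac12)$. Thinning a Poisson$(2L)$ variable by one half gives Poisson$(L)$, so
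\begin{equation}\label{eq:dom}
\beta\,P(X^\pm=i)\le\pi_i,\qquad0\le i\le\bar b .
\end{equation}
Let $\Delta_{\pm,i}=1\{X^\pm=i\}$ for $1\le i\le\bar b$. Then $\omega^2=b+2\Var(U^+)\ge b+\frac12\Var(\Pi)$.

The block can be realized by a representable array. Reserve $b$ rows. In each, the row's own fair coin places either $+1$ in the period of the positive slot or $-1$ in the period of the negative slot. Reserve $\bar b-b$ further rows for each slot. Make $U^\pm$ a component of the shock of that slot's period, and place events of sign $\pm$ in that period in the first $U^\pm$ of these rows.

\textbf{Step 3: The mixture.}
Take $m=\lfloor(1-\varepsilon)\beta T\nu\rfloor$, and let $h$ be as in condition (ii). Assign $m$ unrecorded slots of each sign to independent blocks. Give $h_{\pm,i}$ further slots the constant count $i$, and leave the other unrecorded slots empty. By \eqref{eq:dom}, all these numbers, including the number left empty, are positive for large $n$. Keep the recorded rows and slot counts fixed. Give distinct free rows to the blocks and to the constant events in slots, which takes $o(G)$ rows.

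Choosing the slots and rows uniformly gives the kernel applied to $h+\sum_i\Delta_i$. For each choice the law is representable, has the required $\tau$, and has $\sigma^2=m\omega^2\asymp N$. Each row has at most two nonconstant scores, and each column has $O(\nu)$. The norms in Lemma~\ref{lem:reg} are therefore $O((M+1)\nu)=o(N)$, so the laws are regular.

Lemma~\ref{lem:hide} gives $\kappa(\Reg^{\rm rep})\ge(1-\varepsilon)\beta\omega^2/(2L)$. As $L\to\infty$, we have $\beta\to1$, $b\sim2L$ and $\Var(\Pi)\sim2L$. Letting also $\varepsilon\downarrow0$ gives $3/2$.
\end{proof}

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Under the benchmark, $E[Y'AY]=p\tr A$.

(i) Put $B=J_T-C_M$, and let $B^-$ be its negative part. By \citet[Corollary 2]{yap}, $W^+=W+B^-\otimes(I_G-J_G/G)$. The matrix $B$ has trace zero and at most one positive eigenvalue. Hence $\tr B^-=\lambda_{\max}(B)\in[T-M-1,T]$, and $\tr W^+=n+(G-1)\tr B^-\sim2n$.

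(ii) The target on this class does not depend on $M$, so take $M=0$. The two-way demeaning projector is $P=I-A_1/T-A_2/G+J_n/n$. It is a positive multiple of $\sum yy'$, where $y$ ranges over the $2\times2$ checkerboards of $\pm1$, padded by zeros. Constant arrays give $y'Ay\ge0$, so $\tr(AP)\ge0$.

Filling one row with a common fair sign gives variance $T^2$. Summing the resulting inequalities over rows gives $\tr(AA_1)\ge GT^2$. Likewise $\tr(AA_2)\ge TG^2$. Thus $\tr A\ge2n-\mathbf 1'A\mathbf 1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
(i) The matrix $J_T-C_M$ has entries in $[0,1]$. If $\mu_g$ is the mean of row $g$, with positive and negative parts $\mu_g^\pm$, then
\[
\mu_g'(J_T-C_M)\mu_g\ge-2\|\mu_g^+\|_1\|\mu_g^-\|_1\ge-\tfrac12\|\mu_g\|_1^2\ge-\tfrac12E\Bigl(\sum_t|Y_{gt}|\Bigr)^2 .
\]
Sum over $g$ and add $\mu'A_2\mu\ge0$.

(ii) We have $\mu'W\mu\ge2\|\mu\|^2-|\mu|'W|\mu|$ and $\mu'W\mu\ge-\ell\|\mu\|^2$. Averaging these with weights $\ell/(\ell+2)$ and $2/(\ell+2)$ gives $\mu'W\mu\ge-\frac\ell{\ell+2}|\mu|'W|\mu|$. By pairwise independence,
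\[
|\mu|'W|\mu|\le(E|Y|)'W(E|Y|)=E\bigl[|Y|'W|Y|\bigr]-\Var(\mathbf 1'|Y|)\le E\bigl[|Y|'W|Y|\bigr].
\]

(iii) Fix a row, with total $R$. It suffices to show that $(ER)^2+\sum_t\Var(Y_{gt})\ge\frac7{16}E|R|$. Let $P_\pm=P(\pm R>0)$, and assume $P_+\ge P_-$ by symmetry. Put $\delta=\max\{P_+-\frac12,0\}$, and let $\tilde R$ be the total of an independent copy of the row. Integer differences satisfy $x^2\ge|x|$, so
\begin{align*}
\sum_t\Var(Y_{gt})&\ge\tfrac12E|R-\tilde R|=\sum_{j\in\mathbb Z}P(R\le j)P(R>j)\\
&\ge(1-P_+)ER^++(1-P_-)ER^-\ge\tfrac12E|R|-\delta\,ER .
\end{align*}
Finally $\delta\le P_+/2$, so $(ER)^2-\delta\,ER\ge-\delta^2/4\ge-P_+/16\ge-E|R|/16$.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\widetilde Z_U=E\prod_{f\in U}(1-\vartheta X_f)$. By Jensen's inequality, $\widetilde Z_U\ge(1-\vartheta)^{p(U)}$. Fix $e\in U$, and let $U'$ be $U$ without $e$ and its neighbors. Then $Z_U=Z_{U\setminus\{e\}}-\vartheta p_eZ_{U'}$. By independence, $\widetilde Z$ obeys the same recursion up to an error of at most $\delta(U)-\delta(U\setminus\{e\})$. Since $1+p_e\le\exp(p_e)$, induction gives $|\widetilde Z_U-Z_U|\le\exp\{p(U)\}\delta(U)$.
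\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:d}]
As a function of $1/a$, $d$ is a logarithm continued by its tangent, of slope $1/4$. So $d(a)\ge-\log(2a)\ge-\log2$. The upper bound follows from $\log s\le s/2$.

(i) For $a,b\ge1/4$ this is $1+\log s\le s$. For $a<1/4$, the left side has slope $1/4$ in $1/a$, and the right side has slope $1/(4b)\ge1/4$. The inequality therefore extends to all $a$, and then in the same way to all $b$.

(ii) The claim is clear if every $a_j\le1/2$, or if there is only one term. Otherwise let $a_1=(1+s)/2$ with $0<s<1$. Put $u=\log(1+s)=-d(a_1)$ and $v=-\log(1-s)$. The function $a\,d(a)$ is positive and decreasing on $(0,1/2)$, so
\[
\sum_{j\ge2}1/d(a_j)\le1/d(1-a_1)\le1/v .
\]
By Cauchy--Schwarz, the expression in (ii) is at least $y_1^2\{(1+1/v)^{-1}-u\}$. It remains to show $v-u-uv\ge0$. This function vanishes at $s=0$ and has derivative $\{2s-(1-s)v-(1+s)u\}/(1-s^2)$. The numerator vanishes at $s=0$ and has derivative $v-u\ge0$.
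\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Lindeberg's theorem and $\theta=\sigma^2$ give (R1). For (R2), write $A_j^{1/2}X=x_0+\sum_i\eta_i$, with one independent centered vector $\eta_i$ per block. The $\eta_i$ are uniformly bounded. Let $\Omega=A_j^{1/2}\Var(X)A_j^{1/2}$, so that $F=X'A_jX$ has $E[F]=\|x_0\|^2+\tr\Omega$. The random parts of $F$ are
\[
2x_0'\sum_i\eta_i,\qquad\sum_i\|\eta_i\|^2,\qquad\sum_{i\ne k}\eta_i'\eta_k .
\]
Their variances are at most $4\|\Omega\|_{\rm op}\|x_0\|^2$, $O(\tr\Omega)$ and $2\|\Omega\|_{\rm op}\tr\Omega$, respectively. Hence $\Var(F)=o(\sigma^2)E[F]$, and Chebyshev's inequality gives (R2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $\mathcal I_n$ be valid, with length at most $2z\sqrt{\kappa N}$ with $Q_n$-probability tending to one. Fix $B\ge1$. Draw $D$ from its law restricted to the stated set, and draw $u$ uniformly from the integer points of $[-B\sqrt m,B\sqrt m]^r$. Put $h=k(D)-\lfloor mE\Delta\rfloor+u$ and $K=h+\sum_i\Delta_i$, and draw $Y$ from the kernel. Call this experiment $\widetilde Q_n$.

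By (ii) and validity, the coverage of $\tau=s(D)+w'(h+mE\Delta)$ under $\widetilde Q_n$ is at least $1-\alpha-o(1)$. Otherwise a sequence of component laws would violate validity.

Under $\widetilde Q_n$, the conditional point masses of $K$ given $D$ are at most $m^{-r/2}$, and $(K-k(D))/\sqrt m$ is tight. By (i), the law of $Y$ is contiguous to $Q_n$. The length bound therefore holds with $\widetilde Q_n$-probability tending to one.

Write $\tau=S-\xi$, where $\xi=w'\sum_i(\Delta_i-E\Delta)$. Given the $\Delta_i$, the vector $K-k(D)$ is uniform on the cube shifted by $\sum_i\Delta_i-\lfloor mE\Delta\rfloor$. This shift has expected norm $O(\sqrt m)$. Removing it changes the joint law of $(D,K,Y,\xi)$ by at most $C/B$ in total variation, with $C$ independent of $n$ and $B$. It also makes $\xi$ independent of $Y$. The central limit theorem for $\xi$ then bounds the coverage by
\[
2\Phi\Bigl(z\sqrt{\kappa N/(m\omega^2)}\Bigr)-1+C/B+o(1),
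\]
where $\Phi$ is the standard normal distribution function. If $\kappa<\liminf m\omega^2/N$, this stays below $1-\alpha$ by a fixed margin for large $B$ and $n$, a contradiction.
\end{proof}

\end{document}
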